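# Counting Categories and Values Together in Local Differential Privacy: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** One locally private report often has to serve several histograms, such as ages by year and by decade. For nested partitions into equal-size cells, we determine exactly which combinations of mean squared errors are achievable under pure $\epsilon$-local differential privacy, for every depth and every $\epsilon$. Our lower bound covers interactive protocols. It holds at every sample size for unbiased estimators, and in the large-sample limit for all estimators. A one-message mechanism attains it. As a consequence, the privacy-boosting randomized response of Jiang et al. is suboptimal by an unbounded factor at its own confidence level, even on alphabets where ordinary randomized response is optimal. We also show that coarse and fine accuracy conflict more as privacy is relaxed. On a binary hierarchy of depth $L$ with at least $e^\epsilon$ values, serving all levels at once costs a factor $\Theta(L+\sqrt{Le^\epsilon})$ over serving each alone.

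## 1. Introduction

Local differential privacy (LDP) lets a server estimate frequencies without seeing any user's value. The best mechanism for a single histogram is known. In practice, values are grouped into categories and the analyst wants both histograms from the same reports.

Jiang, Zhang, Lu, Du, Sharma and Yan [1] design mechanisms around a utility constraint
$$\Pr[\mathcal M(x)\in\mathcal S(x)]\ge\rho,\tag{1}$$
where $\mathcal S(x)$ is a preferred region. In their local model, $\mathcal S(x)$ is the category of $x$. Their privacy-boosting general randomized response (PB-GRR) puts extra weight on that category, and a parameter trades category accuracy against value accuracy. They plot this trade-off for ages at $\epsilon=5$, an alphabet small enough that randomized response is the right mechanism for either histogram alone. They give no lower bound.

We find the best possible trade-off, for any number of levels. Throughout, the cells of a level have equal size, privacy is pure, and error is the worst-case mean squared error of the empirical frequencies. Lower bounds apply to unbiased estimators at every sample size and to arbitrary estimators asymptotically. We make four contributions.

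1. We characterize the achievable errors by an explicit convex program with $O(d)$ variables, where $d$ is the number of values. A mechanism we call *segment selection* attains the whole region (Theorem 1).
2. We solve the two-level problem in closed form at the confidence levels listed in Theorem 3. Where the optimal error within categories grows with a factor $\Lambda$, that of PB-GRR grows with $\Lambda^2$. For 90 values in nine categories, $\epsilon=5$ and $\rho\approx0.9$, PB-GRR has almost ten times the optimal value error.
3. We prove a product inequality between coarse and fine errors, with an asymptotically sharp constant (Theorem 2). We also find the order of the price of serving all levels of a binary hierarchy with $d\ge e^\epsilon$ (Theorem 5).
4. We show that letting each user report on one random level, with tuned probabilities, loses at most a factor $3/2$. It can lose a factor arbitrarily close to $\sqrt2$ (Theorem 4).

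### 1.1 Related works

Subset selection is due to Wang et al. [2] and Ye and Barg [3]. Ye and Barg [4] proved that it has the optimal asymptotic constant for distribution estimation. Pan [5] proved its optimality for unbiased frequency estimation at every sample size. These are the closest exact results, and they concern a single level. To our knowledge, the exact region was not known even for two levels.

Kairouz, Oh and Viswanath [6] identified the extremal LDP mechanisms, and Lemma 1 uses their decomposition. Nam, Park and Lee [7] use group symmetry to shrink the resulting optimization. For a binary hierarchy, the number of orbits of subsets is still exponential in $d$. We show that one set of each size suffices to describe the region.

Cormode, Kulkarni and Srivastava [8] sample levels to build hierarchical histograms. McKenna et al. [9] optimize mechanisms for a workload numerically, and Edmonds, Nikolov and Ullman [10] give approximate characterizations through factorization norms. Liu, Chang and Hu [11] show that resolutions share one information budget, obtaining rates up to constants for $\epsilon\le1$. For large $\epsilon$ we find a further effect: accuracy at the coarsest level shrinks the budget itself.

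Our passage from Fisher information to error follows the standard route of Gill and Levit [12] and Barnes, Chen and Özgür [13]. The vertex argument in Appendix C is a finite version of the "ironing" description of extreme points by Kleiner, Moldovanu and Strack [14].

## 2. Preliminaries of Local Differential Privacy

Write $[d]=\{1,\dots,d\}$ and $\lambda=e^\epsilon-1>0$. Let $u$ be the uniform probability vector on $[d]$.

A *hierarchy* is given by integers $1=K_0<K_1<\dots<K_L=d$, each dividing the next. Level $\ell$ splits $[d]$ into $K_\ell$ consecutive *cells* of size $s_\ell=d/K_\ell$. Put $D_j=K_j-K_{j-1}$. There are $n$ users with values $x_1,\dots,x_n\in[d]$, and $F(C)$ is the fraction of them in $C$.

**Definition 1 (Protocol).** An $\epsilon$-LDP protocol produces a transcript $Z$ whose density, with respect to some fixed measure, is $\prod_i q_i(z\mid x_i)$, where $q_i(z\mid x)\le e^\epsilon q_i(z\mid x')$ for all $i,z,x,x'$. A *channel* is a protocol with one user.

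This includes interactive protocols in which users speak repeatedly and the whole transcript is $\epsilon$-private for each user. Here $q_i$ collects the factors for user $i$'s messages. The server's randomness is part of $Z$.

**Definition 2 (Achievable errors).** The error at level $\ell$ of estimates $\hat F(C)$ computed from $Z$ is
$$\frac{nK_\ell}{K_\ell-1}\ \max_{x_1,\dots,x_n}\ \mathbb E\sum_{C\text{ at level }\ell}\big(\hat F(C)-F(C)\big)^2 .$$
Fix the hierarchy and $\epsilon$. A vector $v\in[0,\infty)^L$ is *achievable* if either of the following holds.

- (i) For some $n$, a protocol with unbiased estimates has error at most $v_\ell$ at each level $\ell$.
- (ii) There are protocols with arbitrary estimates, one for each $n$, whose errors at each level $\ell$ have limit superior at most $v_\ell$.

Estimates at different levels need not be consistent.

Let $\Pi_\ell$ be the orthogonal projection of $\mathbb R^d$ onto the zero-sum vectors that are constant on level-$\ell$ cells. Then $H_j=\Pi_j-\Pi_{j-1}$ is a projection of rank $D_j$.

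**Definition 3 (Spectrum).** Give a channel a uniform input, and let $P_Z\in\mathbb R^d$ be the posterior of that input. The channel's *spectrum* is
$$\eta_j=\frac{d}{D_j}\,\mathbb E\|H_jP_Z\|^2,\qquad j=1,\dots,L.$$

For any $\eta\in[0,\infty)^L$, with $1/0=\infty$, we write
$$y_\ell=\sum_{j\le\ell}D_j\eta_j,\qquad R_\ell(\eta)=\frac1{K_\ell-1}\sum_{j\le\ell}D_j\Big(\frac1{\eta_j}-1\Big).$$
For a channel, $y_\ell=d\,\mathbb E\|\Pi_\ell P_Z\|^2$. We regard $(y_0,\dots,y_L)$ as a piecewise linear function with nodes $K_\ell$ and slopes $\eta_j$. For a set of levels $B$ containing $0$ and $L$, let $y^B$ be the linear interpolation of $y$ through the nodes in $B$.

## 3. Segment Selection Framework

### 3.1 Segment Selection Mechanism

For a set $A\subseteq[d]$ of size $m$, let $P_A=(\mathbf 1+\lambda\mathbf 1_A)/(d+\lambda m)$. This is the uniform distribution boosted by $e^\epsilon$ on $A$. Direct calculation gives
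$$d\|\Pi_\ell P_A\|^2=\frac{\lambda^2}{(d+\lambda m)^2}\Big(K_\ell\sum_{C\text{ at level }\ell}|A\cap C|^2-m^2\Big).\tag2$$
For the initial segment $A=[m]$, this equals
$$g_\ell(m)=\lambda^2\,\frac{m(d-m)-K_\ell\, r_\ell(s_\ell-r_\ell)}{(d+\lambda m)^2},\qquad r_\ell=m\bmod s_\ell .$$

Let $\Gamma_B$ be the group of permutations of $[d]$ that map cells to cells at every level in $B$. The mechanism is specified by a distribution $\nu$ on pairs $(m,B)$, where $0\le m\le d$ and $\{0,L\}\subseteq B$.

**Algorithm 1 (Segment selection on input $x$).**

1. Draw $(m,B)\sim\nu$ and a position $i\sim P_{[m]}$.
2. Draw $\sigma\in\Gamma_B$ uniformly subject to $\sigma(i)=x$.
3. Report the set $A=\sigma([m])$.

**Proposition 1.** *Segment selection is $\epsilon$-LDP, and its spectrum $\eta$ is given by $y=\mathbb E_\nu[g(m)^B]$. If $\eta$ is positive, the average over users of*
$$\psi(A)=u+\sum_j\eta_j^{-1}H_jP_A$$
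*is unbiased for $F$. Its errors are exactly $R_\ell(\eta)$ for every $n$.*

### 3.2 Optimal Errors

Let $\mathcal E$ be the set of $\eta\in[0,\infty)^L$ for which some distribution $\pi$ on $\{0,\dots,d\}$ satisfies
$$\sum_{j\le\ell}D_j\eta_j\le\mathbb E_{m\sim\pi}\,g_\ell(m)\qquad(\ell=1,\dots,L).\tag3$$
This is a compact convex polytope.

**Theorem 1.** *For every hierarchy and every $\epsilon>0$, a vector $v\in[0,\infty)^L$ is achievable if and only if some $\eta\in\mathcal E$ satisfies $R_\ell(\eta)\le v_\ell$ for all $\ell$. In that case $\eta$ can be taken to be positive, nonincreasing, and the spectrum of a segment selection mechanism.*

An initial segment is the most concentrated set of its size at all levels at once, which gives (3). Dropping a level from $B$ moves information from coarser levels to finer ones. The proof shows that these moves reach every useful point of $\mathcal E$.

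Each $R_\ell$ is convex. Meeting given error targets is therefore a convex feasibility problem in $(\eta,\pi)$.

### 3.3 Coarse against Fine Accuracy

Define
$$c=\tfrac12\big(e^\epsilon-\sqrt{2e^\epsilon-1}\big).$$
Thus $c\sim\epsilon^2/4$ as $\epsilon\to0$, and $c\sim e^\epsilon/2$ as $\epsilon\to\infty$.

**Theorem 2.** *Every $\eta\in\mathcal E$ satisfies*
$$\sum_{j=1}^L D_j\eta_j\le c\,(1-\eta_1).\tag4$$
*Consequently, every achievable $v$ satisfies*
$$\frac{v_1}{1+v_1}\,(1+v_L)\ \ge\ \frac{d-1}{c}.\tag5$$
*Along a sequence of two-level instances with $\epsilon\to\infty$, the ratio of the two sides of (5) tends to $1$.*

For example, take two categories and $d\gg e^\epsilon\gg1$. Taken separately, the best errors are about $4e^{-\epsilon}$ and $4de^{-\epsilon}$. Jointly, their product must be at least about $2de^{-\epsilon}$. One of the two histograms must therefore lose a factor of order $e^{\epsilon/2}$.

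## 4. Case Study: Hierarchies of Different Depths

### 4.1 Categories and Values under a Utility Constraint

Let $L=2$, with $K$ categories of size $s$. PB-GRR [1] reports a single value. It gives weight $e^\epsilon$ to the true value, $e^{\epsilon-\epsilon_0}$ to each other value in the same category, and $1$ to each remaining value. Its parameter is $\epsilon_0\in[0,\epsilon]$.

We say that a protocol *has confidence $\rho$* if, for each user, some function of the transcript names that user's category with probability at least $\rho$ on every dataset. This includes all mechanisms satisfying (1).

**Theorem 3.** *Let $m$ be an integer with $d/(e^\epsilon+1)\le m<s$. Put*
$$t=\frac{\lambda m}{d+\lambda m},\qquad \rho=\frac{s+\lambda m}{d+\lambda m},\qquad \Lambda=\frac{m(s-1)}{s-m},\qquad V(a)=\frac{K-1+(d-K)a}{(d-1)\,t^2}-1 .$$

*(a) Segment selection with size $m$ and $B=\{0,1,2\}$ has confidence $\rho$ and errors $v_1=t^{-2}-1$, $v_2=V(\Lambda)$.*

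*(b) Suppose $v$ is achievable with $v_1\le t^{-2}-1$, or is achievable by protocols of confidence $\rho$. Then $v_2\ge V(\Lambda)$.*

*(c) For PB-GRR tuned so that (1) holds with equality, the best achievable errors are $v_1=t^{-2}-1$ and*
$$v_2=V(\Lambda^2)\ge(\Lambda-1)\,V(\Lambda).$$

The optimal mechanism reports $m$ values from one category. PB-GRR is exactly what remains if one keeps a random one of these values and discards the rest.

When $d\le e^\epsilon+1$, randomized response is optimal for either level alone, so both endpoints of the PB-GRR curve are optimal. Every $1\le m<s$ is then allowed in Theorem 3. Since $\Lambda\ge m$, the loss between the endpoints is unbounded as $s$ and $\epsilon$ grow.

### 4.2 Sampling One Level

Let $v^*(K)$ be the optimal error for a single histogram with $K$ cells. Theorem 1 with $L=1$ recovers the known subset selection value [3]–[5]:
$$1+v^*(K)=\min_{1\le k<K}\frac{(K-1)(K+\lambda k)^2}{\lambda^2k(K-k)}.\tag6$$

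In *level sampling*, a user picks level $\ell$ with probability $\phi_\ell$ and applies optimal subset selection to their level-$\ell$ cell. With any remaining probability the user sends nothing. This is a special case of Algorithm 1, so Proposition 1 supplies its estimator.

**Theorem 4.** *For every hierarchy, every $\epsilon$ and every achievable $v$, level sampling with suitable probabilities achieves $\frac32v$. The statement is false if $\frac32$ is replaced by any constant below $\sqrt2$.*

### 4.3 Binary Hierarchies

Let $\kappa^*$ be the least $\kappa$ for which $(\kappa\,v^*(K_\ell))_{\ell\le L}$ is achievable. This is the price of serving all levels with the same reports.

**Theorem 5.** *If $K_\ell=2^\ell$ and $d=2^L\ge e^\epsilon$, then*
$$\max\Big\{\frac L{32},\frac{\sqrt{Lc}}8\Big\}\le\kappa^*\le2L+\sqrt{2Lc}.$$
*In particular, $\kappa^*=\Theta(L+\sqrt{Le^\epsilon})$ with absolute constants.*

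The term $L$ is the familiar cost of dividing users among levels. The second term comes from the factor $1-\eta_1$ in (4), and it dominates when $e^\epsilon\gg L$.

## 5. Numerical Comparison

The table evaluates the formulas of Theorem 3 at $\epsilon=5$, $K=9$ and $s=10$, modeled on the age experiment of [1]. In each row, the two mechanisms have the same privacy, confidence and category error.

| $m$ | Confidence $\rho$ | Category error | Value error, PB-GRR | Value error, optimal |
|---|---|---|---|---|
| 1 | 0.663 | 1.594 | 1.59 | 1.59 |
| 2 | 0.792 | 0.704 | 7.00 | 2.64 |
| 3 | 0.850 | 0.448 | 18.74 | 4.21 |
| 5 | 0.903 | 0.259 | 91.93 | 9.43 |

## 6. Discussions

As in [1], we measure error against the frequencies of the dataset itself. Against a population distribution, sampling noise would mask errors $v_1\ll1$, so the growth in Theorem 5 is specific to empirical frequencies.

Our lower bound does not cover biased estimators at small $n$, and we have not tried to minimize communication. We also leave open unequal or overlapping categories, and the exact constant in Theorem 4.

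## 7. Conclusions

For equal-size nested partitions, segment selection attains every achievable combination of mean squared errors under pure LDP. It improves on PB-GRR by an unbounded factor under the same utility constraint. Theorems 1 and 3 show that, in the sense of Definition 2, no further improvement is possible.

## References

[1] B. Jiang, W. Zhang, D. Lu, J. Du, S. Sharma, Q. Yan. Meeting utility constraints in differential privacy: A privacy-boosting approach. IEEE S&P, 2025. arXiv:2412.10612.

[2] S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.

[3] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Trans. Inf. Theory, 2018.

[4] M. Ye, A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. arXiv:1810.07283, 2018.

[5] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

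[6] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

[7] S.-H. Nam, H.-Y. Park, S.-H. Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319, 2026.

[8] G. Cormode, T. Kulkarni, D. Srivastava. Answering range queries under local differential privacy. PVLDB, 2019.

[9] R. McKenna, R. K. Maity, A. Mazumdar, G. Miklau. A workload-adaptive mechanism for linear queries under local differential privacy. PVLDB, 2020.

[10] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[11] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[12] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[13] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE J. Sel. Areas Inf. Theory, 2020.

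[14] A. Kleiner, B. Moldovanu, P. Strack. Extreme points and majorization: Economic applications. Econometrica, 2021.

## Appendix A. Proof of Proposition 1

**Privacy.** Let $\mu$ be the law of $\sigma([m])$ when $(m,B)\sim\nu$ and $\sigma$ is uniform in $\Gamma_B$. The group $\Gamma_B$ is transitive. Given $(m,B)$ and input $x$, Algorithm 1 therefore selects $\sigma$ with probability $dP_{[m]}(\sigma^{-1}x)/|\Gamma_B|$. Hence
$$\Pr[A\mid x]=d\,\mu(A)\,P_A(x).$$
This channel is $\epsilon$-LDP. Under a uniform input, $A$ has law $\mu$ and the posterior is $P_A$.

**Spectrum.** Let $\Sigma=d\,\mathbb E_\mu[(P_A-u)(P_A-u)^\top]$, and first fix $(m,B)$. By symmetry, $\Sigma_{xx'}$ depends only on the deepest level in $B$ at which $x$ and $x'$ share a cell. Since also $\Sigma\mathbf 1=0$, the matrix $\Sigma$ is a linear combination of the $\Pi_\ell$ with $\ell\in B$.

Thus $\Sigma=\sum_j\eta_jH_j$, and $y$ is linear between consecutive nodes of $B$. For $\ell\in B$, every $\sigma\in\Gamma_B$ commutes with $\Pi_\ell$, so $y_\ell=g_\ell(m)$. Therefore $y=g(m)^B$. Averaging over $\nu$ gives the stated spectrum and preserves the identity $\Sigma=\sum_j\eta_jH_j$.

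**Error.** We have
$$\mathbb E[P_A-u\mid x]=d\,\mathbb E_\mu[(P_A-u)P_A(x)]=\Sigma\mathbf 1_x,$$
so $\mathbb E[\psi(A)\mid x]=\mathbf 1_x$.

The group $\Gamma_{\{0,\dots,L\}}$ is transitive, preserves $\mu$, and commutes with each $H_j$. So $\mathbb E[\|H_j(\psi(A)-\mathbf 1_x)\|^2\mid x]$ does not depend on $x$. It equals its average over $x$, which is
$$\eta_j^{-2}\,\mathbb E_\mu\|H_jP_A\|^2-\frac{D_j}d=\frac{D_j}d\Big(\frac1{\eta_j}-1\Big).$$
The sum of squared cell errors at level $\ell$ is $s_\ell\|\Pi_\ell(\hat F-F)\|^2$. Independence of the users now gives the error $R_\ell(\eta)$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 1

**Lemma 1.** *The spectrum of every $\epsilon$-LDP channel lies in $\mathcal E$.*

*Proof.* Each posterior $P_z$ is proportional to $\mathbf 1+\lambda f$ for some $f\in[0,1]^d$. Since $f=\int_0^1\mathbf 1_{\{f>\tau\}}\,d\tau$, the vector $P_z$ is a convex combination of the vectors $P_A$. Draw $Z$, then draw $A$ using these coefficients, and let $\pi$ be the law of $|A|$.

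By convexity, $y_\ell\le d\,\mathbb E\|\Pi_\ell P_A\|^2$. For a given $|A|$, the sum of squares in (2) is largest when cells are filled one at a time. Hence $y_\ell\le\mathbb E_\pi g_\ell(m)$ for every $\ell$. ∎

For a protocol, a user $i$ and a distribution $p$ on $[d]$, let $W_{i,p}$ be the channel from $x_i$ to $Z$ when the other values are drawn independently from $p$. This channel is $\epsilon$-LDP. The lower bound in Theorem 1 follows from Lemma 1 and the next lemma with $\mathcal C=\mathcal E$.

**Lemma 2.** *Let $\mathcal C\subseteq[0,\infty)^L$ be compact and convex. Suppose $v$ is achievable by protocols all of whose channels $W_{i,p}$ have spectrum in $\mathcal C$. Then $v\ge R(\eta)$ for some $\eta\in\mathcal C$.*

*Proof.* **Fisher information.** Write $q_i$ for the vector $q_i(z\mid\cdot)$, and discard transcripts of zero density. With i.i.d. values from $p$, the transcript has density $\prod_i\langle p,q_i\rangle$. Its score in a zero-sum direction $h$ is $\sum_iS_i$, where $S_i=\langle h,q_i\rangle/\langle p,q_i\rangle$ is bounded.

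The density integrates to one for every dataset, so for $i\ne k$,
$$\mathbb E[S_iS_k]=\sum_{x_1,\dots,x_n}h(x_i)h(x_k)\prod_{r\ne i,k}p(x_r)=0 .$$
The Fisher information is therefore
$$I_p(h)=\sum_i\int\frac{\langle h,q_i\rangle^2}{\langle p,q_i\rangle}\prod_{k\ne i}\langle p,q_k\rangle\,dz .$$

Put $\gamma(p)=\min\{e^\epsilon,1/(d\min_xp_x)\}$, so that $\langle p,q_i\rangle\ge\langle u,q_i\rangle/\gamma(p)$. The posterior of $W_{i,p}$ is $q_i/(d\langle u,q_i\rangle)$. For an orthonormal basis $\mathcal B_j$ of the range of $H_j$, it follows that
$$\sum_{h\in\mathcal B_j}I_p(h)\le\gamma(p)\,d\,D_j\sum_i\eta_j(W_{i,p}).\tag7$$

Fix $\ell$. Spread each level-$\ell$ estimate evenly over its cell, giving a vector $G\in\mathbb R^d$. For any random dataset, the level-$\ell$ error is at least
$$\frac{nd}{K_\ell-1}\sum_{j\le\ell}\sum_{h\in\mathcal B_j}\mathbb E\langle h,G-F\rangle^2.\tag8$$

**Unbiased estimates.** Draw the values from $u$. Unbiasedness and the Cramér–Rao inequality give
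$$\mathbb E\langle h,G-F\rangle^2+\frac1{nd}=\mathbb E\langle h,G-u\rangle^2\ge\frac1{I_u(h)}.$$
Insert this in (8), apply the arithmetic–harmonic mean inequality within each $\mathcal B_j$, and use (7) with $\gamma(u)=1$. This gives $v_\ell\ge R_\ell(\bar\eta)$, where $\bar\eta=\frac1n\sum_i\eta(W_{i,u})\in\mathcal C$ does not depend on $\ell$.

**Arbitrary estimates.** Draw $p$ from the symmetric Dirichlet distribution with parameter $\alpha>2$, and draw the values from $p$. The prior density is $C^1$ and vanishes on the boundary of the simplex. Its Fisher information in unit directions is bounded by a finite number $J_\alpha$. The van Trees inequality [12] then states that every statistic $T$ satisfies
$$\mathbb E(T-\langle h,p\rangle)^2\ge\frac1{\mathbb E I_p(h)+J_\alpha}.$$

Given the dataset, $\langle h,p\rangle$ has mean $\zeta\langle h,F\rangle$ with $\zeta=n/(n+\alpha d)$, and $p$ is independent of $Z$. For $T=\zeta\langle h,G\rangle$ we therefore get
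$$\mathbb E(T-\langle h,p\rangle)^2=\zeta^2\,\mathbb E\langle h,G-F\rangle^2+\mathbb E\langle h,\zeta F-p\rangle^2\le\mathbb E\langle h,G-F\rangle^2+\frac1{nd}.$$
The last step holds because the posterior mean is at least as accurate as $\langle h,F\rangle$, whose mean squared error is at most $1/(nd)$.

Combining with (7) and (8) as before, the level-$\ell$ error is at least
$$\frac1{K_\ell-1}\sum_{j\le\ell}\frac{D_j}{\gamma_\alpha\bar\eta_j+J_\alpha/(nd)}-1 .$$
Here $\gamma_\alpha=\mathbb E\gamma(p)$ and
$$\bar\eta=\frac1{n\gamma_\alpha}\,\mathbb E\Big[\gamma(p)\sum_i\eta(W_{i,p})\Big]\in\mathcal C .$$
Let $n\to\infty$ and then $\alpha\to\infty$, passing each time to a subsequence that converges in $\mathcal C$. Bounded convergence gives $\gamma_\alpha\to1$, which proves the claim. ∎

## Appendix C. Proof of Attainability in Theorem 1

**Lemma 3.** *For each $m$, the function $g(m)$ is concave. That is, its slopes $(g_j(m)-g_{j-1}(m))/D_j$ are nonincreasing in $j$.*

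*Proof.* We may assume $m<d$, since $g(d)=0$. Up to a factor independent of $j$, the $j$th slope is $d\|H_j\mathbf 1_{[m]}\|^2/D_j$.

The vector $H_j\mathbf 1_{[m]}$ vanishes outside the level-$(j-1)$ cell containing $m+1$. That cell has $b=K_j/K_{j-1}$ children, which contain $a_1,\dots,a_b$ elements of $[m]$. One of these counts is $r_j$, each other count is $0$ or $s_j$, and their sum is $r_{j-1}$. We have
$$\frac{d\|H_j\mathbf 1_{[m]}\|^2}{D_j}=\frac1{b-1}\sum_{i<k}(a_i-a_k)^2 .\tag9$$

Put $\delta_j=\min\{r_j,s_j-r_j\}$. The $b-1$ pairs involving the count $r_j$ show that (9) is at least $\delta_j^2$.

Since $(a_i-a_k)^2\le a_i^2+a_k^2$, (9) is at most $\sum_i a_i^2\le r_{j-1}^2$. The same argument applied to the numbers $s_j-a_i$ bounds it by $(s_{j-1}-r_{j-1})^2$. So (9) lies in $[\delta_j^2,\delta_{j-1}^2]$, and the slopes are nonincreasing. ∎

Now suppose $R(\eta)\le v$ with $\eta\in\mathcal E$. Since $v$ is finite, $\eta$ is positive. Let $\pi$ satisfy (3), and put $\bar y=\mathbb E_\pi g(m)$. Then $y\le\bar y$, and $\bar y$ is concave by Lemma 3.

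**Step 1: make $y$ concave.** Increase $\eta_L$ until $y_L=\bar y_L$. This increases no $R_\ell$. Then replace $y$ by its least concave majorant, which has the same endpoints and still lies below $\bar y$.

To compare errors, let $a<b$ be consecutive nodes at which the majorant touches $y$, and let $\eta'>0$ be its slope between them. For $a<\ell\le b$ we have $\sum_{a<j\le\ell}D_j\eta_j\le(K_\ell-K_a)\eta'$. By Cauchy–Schwarz,
$$\sum_{a<j\le\ell}\frac{D_j}{\eta_j}\ge\frac{K_\ell-K_a}{\eta'} .$$
Summing over such intervals shows that the replacement increases no $R_\ell$.

We may therefore assume that $y$ has positive slopes and lies in the bounded polytope
$$Y=\{y\text{ concave}:\ y\le\bar y,\ y_0=0,\ y_L=\bar y_L\}.$$

**Step 2: every vertex of $Y$ has the form $\bar y^B$.** Let $y$ be a vertex. Let $B$ consist of $0$, $L$, and the nodes where its slope strictly decreases. Suppose $y_\ell<\bar y_\ell$ for some $\ell\in B$, and let $a<\ell<b$ be the neighbors of $\ell$ in $B$.

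On each of $[a,\ell]$ and $[\ell,b]$, the difference $\bar y-y$ is concave, nonnegative, and positive at $\ell$. It is therefore positive at every node strictly between $a$ and $b$.

Take the tent function supported on $[a,b]$ with its peak at $\ell$. It bends only at nodes of $B$, so adding or subtracting a small multiple of it keeps $y$ in $Y$. This is impossible at a vertex. Hence $y=\bar y$ on $B$, and $y=\bar y^B$.

**Step 3: mix.** By Step 2, every $y\in Y$ equals $\mathbb E\,\bar y^B$ for some random $B$. Draw $m\sim\pi$ independently of $B$. Interpolation is linear, so $\mathbb E[g(m)^B]=y$. Proposition 1 completes the proof. ∎

## Appendix D. Proof of Theorem 2

Write $t_m=\lambda m/(d+\lambda m)$ and $\theta=\lambda e^{-\epsilon}$, so that $0\le t_m\le\theta$. By (2),
$$g_1(m)\le(K_1-1)t_m^2,\qquad g_L(m)=\lambda t_m-e^\epsilon t_m^2 .$$
Given $\eta\in\mathcal E$, let $\bar t=(\mathbb E_\pi t_m^2)^{1/2}\in[0,\theta]$. Since $\mathbb E_\pi t_m\le\bar t$, we obtain
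$$\eta_1\le\bar t^{\,2},\qquad y_L\le\lambda\bar t-e^\epsilon\bar t^{\,2}.\tag{10}$$

The definition of $c$ gives $4c(e^\epsilon-c)=\lambda^2$. Hence $(e^\epsilon-c)\bar t^{\,2}-\lambda\bar t+c$ is a perfect square, and
$$y_L\le c(1-\bar t^{\,2})\le c(1-\eta_1).$$
This is (4).

If $v\ge R(\eta)$, then $v_1/(1+v_1)\ge1-\eta_1$. Also $1+v_L\ge(d-1)/y_L$ by Cauchy–Schwarz. Multiplying and using (4) gives (5).

For sharpness, take $K$ categories of size $s$, a size $1\le m<s$, and $B=\{0,1,2\}$. Then $g_1(m)=(K-1)t_m^2$ and $g_2(m)-g_1(m)=Kt_m^2(s-m)/m$. The spectrum is therefore
$$\eta^\circ=(t_m^2,\ t_m^2/\Lambda),\qquad\Lambda=\frac{m(s-1)}{s-m}.\tag{11}$$
For an integer $N\to\infty$, choose
$$K=2,\qquad s=N^3,\qquad\lambda=N^2,\qquad m=2N^2.\tag{12}$$
Then $1/t_m=1+1/N$, so $v_1\sim2/N$ and $v_2\sim2N^2$. Both sides of (5) are asymptotic to $4N$. ∎

## Appendix E. Proof of Theorem 3

**(a)** The errors follow from (11) and Proposition 1. The report $A$ lies in one category, which has posterior probability $(s+\lambda m)/(d+\lambda m)=\rho$. By symmetry, this is the probability that the category is correct for every input.

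**(b)** We first find $\eta\in\mathcal E$ with $v\ge R(\eta)$ and $\eta_1\ge t^2$. If $v_1\le t^{-2}-1$, Theorem 1 provides it.

Suppose instead that the protocols have confidence $\rho$, and consider any channel $W_{i,p}$. Each entry of a zero-sum vector in $\mathbb R^K$ is at most $\sqrt{(K-1)/K}$ times its norm. Also, $K\,\mathbb E\sum_C(P_Z(C)-1/K)^2=(K-1)\eta_1$. Hence
$$\rho\le\mathbb E\max_CP_Z(C)\le\frac1K+\frac{K-1}K\sqrt{\eta_1}.$$
Since $\rho=\frac1K+\frac{K-1}Kt$, this says $\eta_1\ge t^2$. Now apply Lemma 2 with $\mathcal C=\mathcal E\cap\{\eta_1\ge t^2\}$.

The hypothesis $m\ge d/(e^\epsilon+1)$ means $t\ge\lambda/(2e^\epsilon)$. The quadratic in (10) decreases beyond that point, and $\bar t\ge t$. Hence $y_2\le g_2(m)$, which gives
$$D_2(\eta_2^\circ-\eta_2)\ge D_1(\eta_1-\eta_1^\circ)\ge0 .$$
By convexity of the reciprocal, and because $\eta_2^\circ\le\eta_1^\circ$,
$$\sum_{j=1}^2\Big(\frac{D_j}{\eta_j}-\frac{D_j}{\eta_j^\circ}\Big)\ge\frac{D_2(\eta_2^\circ-\eta_2)}{(\eta_2^\circ)^2}-\frac{D_1(\eta_1-\eta_1^\circ)}{(\eta_1^\circ)^2}\ge0 .$$
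Thus $v_2\ge R_2(\eta^\circ)=V(\Lambda)$.

**(c)** Equality in (1) forces the total weight of PB-GRR to be $d+\lambda m$. Equivalently,
$$e^{\epsilon-\epsilon_0}=1+\lambda\,\frac{m-1}{s-1}.$$
Its posterior given the output $z$ is then the average of $P_A$ over the $m$-subsets $A$ of $z$'s category that contain $z$. This justifies the description following the theorem.

The transition matrix $M$ is symmetric and doubly stochastic. It has eigenvalue $t$ on the range of $H_1$, and eigenvalue $(e^\epsilon-e^{\epsilon-\epsilon_0})/(d+\lambda m)=t/\Lambda$ on the range of $H_2$. Its columns are the posteriors, so its spectrum is $\eta=(t^2,t^2/\Lambda^2)$.

Lemma 2 with $\mathcal C=\{\eta\}$ shows that the achievable errors are at least $R(\eta)$. The unbiased estimator $M^{-1}\mathbf 1_Z$ attains them, because $\|H_jM^{-1}\mathbf 1_Z\|^2=D_j/(d\eta_j)$.

Finally, $D_2\ge D_1$ and $\Lambda\ge1$ give
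$$\frac{V(\Lambda^2)}{V(\Lambda)}\ge\frac{1+V(\Lambda^2)}{1+V(\Lambda)}=\frac{D_1+D_2\Lambda^2}{D_1+D_2\Lambda}\ge\Lambda-1 .\qquad∎$$

## Appendix F. Proof of Theorem 4

**Lemma 4.** *For $K\ge2$, $\xi=(K-1)e^{-\epsilon}$ and $\theta=\lambda e^{-\epsilon}$,*
$$\frac{K-1}c\le v^*(K)\le\frac{2(K-1)}c,\qquad 4\xi\le\theta^2\big(1+v^*(K)\big)\le1+\xi\min\{4,\,2+\xi\}.$$

*Proof.* The first lower bound is (5) with $L=1$. The second follows from (6) and the identity
$$(K+\lambda k)^2=4e^\epsilon k(K-k)+\Delta_k^2,\qquad\Delta_k=K-(e^\epsilon+1)k .$$
Since $k(K-k)\ge K-1$, this identity also gives
$$\lambda^2\big(1+v^*(K)\big)\le4e^\epsilon(K-1)+\Delta_k^2 .$$

If $K\le e^\epsilon+1$, take $k=1$, so that $\Delta_k^2\le\lambda^2$. Otherwise take $k$ nearest to $K/(e^\epsilon+1)$, so that $\Delta_k^2\le(e^\epsilon+1)^2/4=\lambda^2/4+e^\epsilon$. In both cases $\Delta_k^2\le e^{2\epsilon}$ and $\Delta_k^2\le\lambda^2+K-1$.

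The first of these gives $\theta^2(1+v^*)\le1+4\xi$. The second gives $v^*\le(4e^\epsilon+1)(K-1)/\lambda^2\le2(K-1)/c$, because $2/c=4(e^\epsilon+\sqrt{2e^\epsilon-1})/\lambda^2$. Finally, $k=1$ in (6) gives $\theta^2(1+v^*)\le(1+\xi)^2$. ∎

Subset selection of $k$ cells at level $\ell$ is Algorithm 1 with $m=ks_\ell$ and $B=\{0,\ell,L\}$. For the optimal $k$, its spectrum is $1/(1+v^*(K_\ell))$ at $j\le\ell$ and zero afterwards. So a nonincreasing $\eta$, with $\eta_{L+1}=0$, is a level sampling spectrum exactly when
$$\sum_{\ell=1}^L(\eta_\ell-\eta_{\ell+1})\big(1+v^*(K_\ell)\big)\le1.\tag{13}$$
The summands are the probabilities $\phi_\ell$. We will also use the identity
$$\sum_\ell(\eta_\ell-\eta_{\ell+1})(K_\ell-1)=y_L.\tag{14}$$

**Upper bound.** By Theorem 1, take a positive nonincreasing $\eta\in\mathcal E$ with $R(\eta)\le v$. Put $\omega(\tau)=2\tau/(3-\tau)$. This function is increasing and convex on $[0,1]$, and $1/\omega(\tau)-1=\frac32(1/\tau-1)$. It suffices to verify (13) for the vector $(\omega(\eta_j))_j$.

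With $\bar t$ from (10), put $w=\bar t/\theta\in(0,1)$ and $\beta=w(1-w)$. Define a nonincreasing step function on $(0,w^2]$ by
$$\xi(\tau)=(K_\ell-1)e^{-\epsilon}\quad\text{when }\eta_{\ell+1}<\theta^2\tau\le\eta_\ell,$$
and by $\xi(\tau)=0$ when $\theta^2\tau>\eta_1$. By (10) and (14), $\int\xi\le\beta$. Monotonicity then gives $\xi(\tau)\le\beta/\tau$.

By Lemma 4 and $\omega'(\theta^2\tau)\le\omega'(\tau)$, the sum to be bounded is at most
$$\int_0^{w^2}\big(1+\xi\min\{4,2+\xi\}\big)\,\omega'(\tau)\,d\tau\le\omega(w^2)+\beta\sup_{0<\tau\le w^2}\min\Big\{4,2+\frac\beta\tau\Big\}\omega'(\tau).$$
The function under the supremum increases up to $\beta/2$ and is log-convex afterwards. It therefore suffices to prove
$$\beta\Big(2+\frac\beta{w^2}\Big)\omega'(w^2)\le1-\omega(w^2)\qquad\text{and}\qquad4\beta\,\omega'(\beta/2)\le1-\omega(w^2).$$

The first follows from $\beta(2+\beta/w^2)=1-w^2$, convexity of $\omega$, and $\omega(1)=1$.

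The second is equivalent to $32w(3-w^2)\le(1+w)(6-w+w^2)^2$. The right side minus the left side is
$$(36-72w+43w^3)+(w^2-w^4+w^5).$$
The second bracket is nonnegative on $[0,1]$. The first has minimum $36-48\sqrt{24/43}$ there, which is positive because $24/43<9/16$.

**Lower bound.** In instance (12), segment selection has $v_1(1+v_2)\sim4N$. By (13), every level sampling spectrum satisfies $\eta_2\,v^*(d)\le1-\eta_1$. By Lemmas 2 and 4, any errors $v'$ that level sampling achieves satisfy
$$v_1'(1+v_2')\ge(1-\eta_1)\frac{d-2}{(d-1)\eta_2}\ge\frac{d-2}{d-1}\,v^*(d)\ge(8-o(1))N .$$
So $v'\le\kappa v$ requires $\kappa\ge\sqrt2-o(1)$. ∎

## Appendix G. Proof of Theorem 5

Here $D_j=2^{j-1}$ and $c\le d$.

**Lower bound.** By Theorem 1, take a positive nonincreasing $\eta\in\mathcal E$ with $R_j(\eta)\le\kappa v^*(2^j)$ for all $j$. By (4), every $\eta_j$ is below $1$. The $j$th term has at least half of the weight in $R_j$, so Lemma 4 gives
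$$\frac1{\eta_j}-1\le2R_j(\eta)\le\frac{8\kappa D_j}c .$$
With $T=c/(8\kappa)$, this implies $D_j\eta_j\ge\frac12\min\{D_j,T\}$. Also $1-\eta_1\le\min\{1,2\kappa/c\}$. Inequality (4) now gives
$$\sum_j\min\{D_j,T\}\le\min\{2c,4\kappa\}.$$

Suppose $T>\sqrt{d/2}$. Then the term $j=L$ gives $4\kappa\ge\sqrt{d/2}$, and so $T\le d/(8\kappa)\le\sqrt{d/2}$, a contradiction.

Hence $T\le\sqrt{d/2}$, and at least $L/2$ levels have $D_j\ge T$. Therefore $Lc/(16\kappa)\le\min\{2c,4\kappa\}$, which is the stated lower bound.

**Upper bound.** Let $\kappa=2L+\sqrt{2Lc}$, so that $\kappa^2\ge2L(c+\kappa)$. Define $\eta$ by $1/\eta_j=1+\kappa(2^j-1)/c$. By Lemma 4,
$$R_\ell(\eta)\le\frac1{\eta_\ell}-1\le\kappa\,v^*(2^\ell).$$
Moreover $y_L\le Lc/\kappa$. By Lemma 4 and (14), the left side of (13) is at most
$$\eta_1+\frac{2y_L}c\le\frac c{c+\kappa}+\frac{2L}\kappa\le1 .$$
So level sampling attains these errors.

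The order statement follows from $e^\epsilon/4-1/2\le c\le e^\epsilon/2$. ∎
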